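\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\as}{\qquad\text{a.s.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[A short proof for the Durbin-Watson statistic]
{A short proof of the limit theorems for the Durbin-Watson statistic in ARX adaptive tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

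\begin{abstract}
Bercu, Portier and Vazquez proved that the Durbin-Watson statistic of an ARX process in adaptive
tracking converges almost surely and is asymptotically normal. Their argument combines the theory of
strongly controllable systems with a long martingale expansion. We give a short, self-contained proof
which needs neither. The closed loop is analyzed by discarding a logarithmic number of observations.
The normal equations then express the Durbin-Watson statistic through two scalar functions of the least
squares estimator, and the asymptotic variance can be read off. For the central limit theorem and the
bilateral test, a noise moment of order $>2$ replaces the moment of order $>4$, and the regularity
assumption on the reference trajectory is removed.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Motivation}
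%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The statistic of Durbin and Watson \cite{DW} measures the first-order serial correlation of regression
residuals. When past outputs are among the regressors, the estimation error affects its limiting
distribution. This effect was analyzed by Durbin \cite{Durbin70} and, with martingale methods, by
Bercu and Pro\"ia \cite{BP}. Processes under adaptive control were first treated by Bercu, Portier and
Vazquez \cite{BPV}, who later applied the same method to a control with added excitation \cite{BPV2}.
Their model, for $p\geq 1$ and $n\geq 0$, is
\begin{equation}
\label{ARX}
X_{n+1}=\sum_{i=1}^p\theta_iX_{n-i+1}+U_n+\veps_{n+1},
\qquad
\veps_{n+1}=\rho\,\veps_n+V_{n+1},
\end{equation}
where $\theta=(\theta_1,\dots,\theta_p)^t$ and $\rho$ are unknown, and the control $U_n$ is designed
to make the output follow a reference trajectory $(x_n)$.

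The following assumptions are in force throughout. First, $0<|\rho|<1$. Next, $(V_n)$ is a martingale
difference sequence for a filtration $(\cF_n)$ and there are $\sigma^2>0$ and $a>2$ such that
\begin{equation}
\label{MOM}
\dE[V_{n+1}^2|\cF_n]=\sigma^2,
\qquad
\sup_{n\geq 0}\dE\bigl[|V_{n+1}|^a\big|\cF_n\bigr]<\infty \as
\end{equation}
Finally, all initial values are arbitrary and $\cF_0$-measurable, and $(x_n)$ is predictable with
\begin{equation}
\label{CT}
\sum_{k=1}^n x_k^2=o(n) \as
\end{equation}

The main result of \cite{BPV}, stated there as Theorems 5.1 to 5.3, is the almost sure convergence
and the asymptotic normality of the Durbin-Watson statistic, with the resulting test. Its proof has
two parts. The behavior of the closed loop and of the least squares estimator is imported from the
strong controllability theory of Bercu and Vazquez \cite{BV}, which builds on Guo and Chen \cite{GC}.
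The residual autocorrelation is then expanded term by term and written as a product of random matrices
with a degenerate martingale of dimension $p+3$.

We replace both parts. For the closed loop, we observe that the prediction errors are small in mean
square once $\cO(\log n)$ of the first $n$ observations are discarded. The remaining observations
already make the estimator consistent, and stability follows at once. For the Durbin-Watson statistic,
we observe that the lagged residual is a linear combination of the regressors, so that the normal
equations compute the residual autocorrelation directly. The only outside results we use are the
conditional Borel-Cantelli lemma and the convergence and central limit theorems for martingales.

Several ingredients are classical. The least squares estimate in Lemma \ref{L-LS}, which we reprove,
goes back to Lai and Wei \cite{LW82}, \cite{LW86}, and the device \eqref{GUOCHEN} is due to Guo and
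Chen \cite{GC}. Comparison with a regressor driven by the noise alone is used in \cite{BV}. Deriving
consistency from part of the data is familiar from schemes with occasional excitation \cite{LW86}.
For an unknown input gain and a bounded reference, Liu \cite{Liu} also proves consistency of the gain
before stability, by a different argument. The enlarged regression of Section 2 is of the kind
introduced by Durbin \cite{Durbin60}, and our quantity $\kappa_n$ is the estimated defect in a common
factor restriction in the sense of Sargan \cite{Sargan}.

Section 2 describes the estimators and the control. Sections 3 and 4 state the limit theorems for the
estimators, and Section 5 those for the Durbin-Watson statistic. Three appendices contain the proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation and Adaptive Control}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

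The procedure is that of \cite{BPV}. Let $\Phi_n=(X_n,\dots,X_{n-p},U_{n-1})^t$ and
\begin{equation}
\label{PARA}
\vartheta=\begin{pmatrix}\theta\\0\\0\end{pmatrix}+\rho\,\alpha
\qquad\text{where}\qquad
\alpha=\begin{pmatrix}1\\-\theta\\-1\end{pmatrix}.
\end{equation}
For $n\geq 1$, the model \eqref{ARX} gives
\begin{equation}
\label{REG}
\veps_n=\alpha^t\Phi_n
\qquad\text{and}\qquad
X_{n+1}=\vartheta^t\Phi_n+U_n+V_{n+1}.
\end{equation}
With $S_n=\rI_{p+2}+\sum_{k=0}^n\Phi_k\Phi_k^t$, the least squares estimator and the control are
\begin{equation}
\label{LS}
\wh\vartheta_{n+1}=\wh\vartheta_n+S_n^{-1}\Phi_n\bigl(X_{n+1}-U_n-\wh\vartheta_n^{\,t}\Phi_n\bigr),
\qquad
U_n=x_{n+1}-\wh\vartheta_n^{\,t}\Phi_n.
\end{equation}
We use these relations only for $n\geq 1$, so the choice of $U_0$ plays no role. The parameters
$\rho$ and $\theta$ are estimated by
\begin{equation}
\label{EST}
\wh\rho_n=-\wh\vartheta_{n,p+2},
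\qquad
\wh\theta_{n,i}=\wh\vartheta_{n,i}+\wh\rho_n\wh\theta_{n,i-1}\quad(1\leq i\leq p),
\end{equation}
starting from $\wh\theta_{n,0}=-1$. Solving this recursion gives the matrix formula which defines
$\wh\theta_n=(\wh\theta_{n,1},\dots,\wh\theta_{n,p})^t$ in \cite{BPV}. We run it one step further and set
\begin{equation*}
\kappa_n=\wh\vartheta_{n,p+1}+\wh\rho_n\wh\theta_{n,p}.
\end{equation*}
Together, these definitions amount to the empirical counterpart of \eqref{PARA},
\begin{equation}
\label{PARAN}
\wh\vartheta_n=\begin{pmatrix}\wh\theta_n\\ \kappa_n\\0\end{pmatrix}+\wh\rho_n\,\wh\alpha_n
\qquad\text{where}\qquad
\wh\alpha_n=\begin{pmatrix}1\\-\wh\theta_n\\-1\end{pmatrix}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost sure convergence}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $K=-(0,\theta_1+\rho,\dots,\theta_p+\rho^p)$ and
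\begin{equation*}
\Lambda=\begin{pmatrix}\rI_{p+1}&K^t\\K&\|K\|^2+S\end{pmatrix}
\qquad\text{where}\qquad
S=\frac{\rho^{2(p+1)}}{1-\rho^2}>0.
\end{equation*}
A change of coordinates removes $\theta$ from the calculations. Every $z\in\dR^{p+2}$ can be written
uniquely as
\begin{equation}
\label{COORD}
z=(b_0,\dots,b_p,0)^t+r\alpha,
\end{equation}
and then, for $n\geq 1$,
\begin{equation}
\label{QUAD}
z^t\Phi_n=\sum_{i=0}^p b_iX_{n-i}+r\veps_n,
\qquad
z^t\Lambda z=\sum_{i=0}^p(b_i+\rho^ir)^2+Sr^2.
\end{equation}
In particular, $\Lambda$ is positive definite and, by polarization,
\begin{equation}
\label{POL}
\alpha^t\Lambda z=\sum_{i=0}^p\rho^ib_i+\frac{r}{1-\rho^2}.
\end{equation}

\begin{thm}
\label{T-AS}
Almost surely,
\begin{equation*}
\lim_{n\to\infty}\frac{S_n}{n}=\sigma^2\Lambda
\qquad\text{and}\qquad
\|\wh\vartheta_n-\vartheta\|^2=\cO\Bigl(\frac{\log n}{n}\Bigr).
\end{equation*}
\end{thm}

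\begin{proof}
See Appendix A.
\end{proof}

\begin{cor}
\label{C-AS}
Almost surely,
\begin{equation*}
\|\wh\theta_n-\theta\|^2+\kappa_n^2+(\wh\rho_n-\rho)^2=\cO\Bigl(\frac{\log n}{n}\Bigr).
\end{equation*}
\end{cor}

\begin{proof}
The triple $(\wh\theta_n,\kappa_n,\wh\rho_n)$ is a fixed polynomial function of $\wh\vartheta_n$,
whose value at $\vartheta$ is $(\theta,0,\rho)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotic Normality}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thm}
\label{T-CLT}
We have $\sqrt n\,(\wh\vartheta_n-\vartheta)\liml\cN(0,\Lambda^{-1})$.
\end{thm}

As in \cite{BPV}, let $\nabla$ be the $(p+1)\times(p+2)$ matrix whose first $p$ rows are
\begin{equation*}
\Bigl(\rho^k,\dots,\rho,1,0,\dots,0,\ \rho^k-\sum_{i=1}^k\rho^{k-i}\theta_i\Bigr),
\qquad 0\leq k\leq p-1,
\end{equation*}
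and whose last row is $(0,\dots,0,-1)$. The first $p$ rows are orthogonal to $\alpha$. Hence, in the
coordinates \eqref{COORD},
\begin{equation}
\label{NABLA}
\nabla z=(y_0,\dots,y_{p-1},r)^t
\qquad\text{where}\qquad
y_k=\sum_{i=0}^k\rho^{k-i}b_i\quad(0\leq k\leq p).
\end{equation}

\begin{cor}
\label{C-CLT}
The vector $\sqrt n\,(\wh\theta_n-\theta,\wh\rho_n-\rho)$ converges in distribution to
$\cN(0,\nabla\Lambda^{-1}\nabla^t)$. Moreover,
\begin{equation}
\label{CLTKAPPA}
\sqrt n\,\bigl(\wh\rho_n-\rho,\ \kappa_n\bigr)\liml\bigl(Z,\ Z'-(p+1)\rho^pZ\bigr),
\end{equation}
where $Z$ and $Z'$ are independent centered Gaussian variables with respective variances $1/S$ and
$(1-\rho^{2(p+1)})/(1-\rho^2)$.
\end{cor}

\begin{proof}
See Appendix B for both results.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the Durbin-Watson statistic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

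At time $n$, the residuals are $\wh\veps_0=X_0$ and, for $1\leq k\leq n$,
\begin{equation}
\label{RES}
\wh\veps_k=X_k-U_{k-1}-\sum_{i=1}^p\wh\theta_{n,i}X_{k-i}=\wh\alpha_n^{\,t}\Phi_k.
\end{equation}
Their autocorrelation and the Durbin-Watson statistic are
\begin{equation*}
\ov\rho_n=\frac{\sum_{k=1}^n\wh\veps_k\wh\veps_{k-1}}{\sum_{k=1}^n\wh\veps_{k-1}^{\,2}}
\qquad\text{and}\qquad
\wh D_n=\frac{\sum_{k=1}^n(\wh\veps_k-\wh\veps_{k-1})^2}{\sum_{k=0}^n\wh\veps_k^{\,2}}.
\end{equation*}
All the ratios in this section are almost surely well defined for large $n$. The next lemma reduces
the study of both statistics to that of the pair $(\wh\rho_n,\kappa_n)$.

\begin{lem}
\label{L-KEY}
There are random variables $\lambda_n$ such that, almost surely, $\lambda_n\to\rho^p(1-\rho^2)$ and
\begin{align}
\label{KEY}
\ov\rho_n&=\wh\rho_n+\lambda_n\kappa_n+\cO\Bigl(\frac1n\Bigr),\\
\label{KEYD}
\wh D_n&=2(1-\ov\rho_n)+\cO\Bigl(\frac{\veps_n^2+\log n}{n}\Bigr).
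\end{align}
\end{lem}

\begin{thm}
\label{T-ASDW}
Almost surely, $(\ov\rho_n-\rho)^2=\cO(n^{-1}\log n)$ and $\wh D_n$ tends to $D=2(1-\rho)$.
If \eqref{MOM} holds with $a>4$, then also $(\wh D_n-D)^2=\cO(n^{-1}\log n)$ almost surely.
\end{thm}

\begin{thm}
\label{T-CLTDW}
We have
\begin{equation*}
\sqrt n\,(\ov\rho_n-\rho)\liml\cN(0,\tau^2)
\qquad\text{and}\qquad
\sqrt n\,(\wh D_n-D)\liml\cN(0,4\tau^2),
\end{equation*}
where
\begin{equation}
\label{TAU}
\tau^2=\frac{1-\rho^2}{\rho^{2(p+1)}}\Bigl(1-(p+1)\rho^{2p}(1-\rho^2)\Bigr)^2
+\rho^{2p}(1-\rho^2)\bigl(1-\rho^{2(p+1)}\bigr).
\end{equation}
Equivalently, with $\beta=(1,\rho,\dots,\rho^{p-1},0)^t$ and $\gamma=\Lambda\alpha+(1-\rho^2)\nabla^t\beta$,
\begin{equation}
\label{TAUGAMMA}
\tau^2=(1-\rho^2)^2\,\gamma^t\Lambda^{-1}\gamma.
\end{equation}
\end{thm}

\begin{rem}
Formula \eqref{TAUGAMMA} is the one in Theorem 5.2 of \cite{BPV}. To recover the expanded formula of
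Remark 5.1 there, put $u=\rho^{2p}$, $v=\rho^{2(p+1)}$ and $m=1-(p+1)(u-v)$. Then \eqref{TAU} reads
\begin{equation*}
S\tau^2=m^2+uv(1-v)=(m-2v)^2+v\bigl(4-(4p+3)u+4pv-uv\bigr).
\end{equation*}
\end{rem}

We finish with the test of $\cH_0:\rho=\rho_0$ against $\cH_1:\rho\neq\rho_0$, where $0<|\rho_0|<1$.
Let $D_0=2(1-\rho_0)$, and let $\wh\tau_n^{\,2}$ be the right-hand side of \eqref{TAU} with
$\ov\rho_n$ in place of $\rho$.

\begin{thm}
\label{T-TEST}
Under $\cH_0$, the statistic $n(\wh D_n-D_0)^2/(4\wh\tau_n^{\,2})$ converges in distribution to a
chi-square variable with one degree of freedom. Under $\cH_1$, it tends to $+\infty$ almost surely.
\end{thm}

\begin{proof}
See Appendix C for all the results of this section.
\end{proof}

\begin{rem}
In \cite{BPV}, the asymptotic normality of $\wh D_n$ and the test require $a>4$, and all the central
limit theorems require $(x_n)$ to be as regular as $(V_n)$. Here $a>2$ and \eqref{CT} suffice.
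\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix A}
\begin{center}{\small PROOFS FOR THE ALMOST SURE CONVERGENCE}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\medskip

From now on, limits and the symbols $o$ and $\cO$ are meant almost surely unless otherwise stated,
and the implied constants may be random. We use the strong law for martingales in the following form.
Let $(h_n)$ be adapted, and let $(\xi_n)$ be a martingale difference sequence with
$\sup_n\dE[|\xi_{n+1}|^q|\cF_n]<\infty$ a.s.\ for some $1<q\leq 2$. Then
\begin{equation}
\label{SLLN}
\sum_{k=1}^nh_k\xi_{k+1}=o(H_n)+\cO(1)
\qquad\text{where}\qquad H_n=\sum_{k=1}^n|h_k|^q.
\end{equation}
Indeed, by Chow's theorem \cite[Theorem 2.17]{HH}, a martingale converges wherever the conditional
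$q$-th absolute moments of its increments are summable. This applies to $\sum h_k\xi_{k+1}/(1+H_k)$,
and summation by parts gives \eqref{SLLN}. We need two cases: $\xi_n=V_n$ with $q=2$, and
$\xi_n=V_n^2-\sigma^2$ with $q=\min(2,a/2)$.

Define a vector $W_n$ by replacing the outputs in \eqref{QUAD} with the noise,
\begin{equation*}
z^tW_n=\sum_{i=0}^pb_iV_{n-i}+r\veps_n\qquad\text{for all }z\in\dR^{p+2},
\end{equation*}
where $V_k=0$ for $k\leq 0$. This vector does not involve the control. Fix any $c$ with $1/a<c<1/2$.

\begin{lem}
\label{L-NOISE}
We have $|\veps_n|+\|W_n\|=\cO(n^c)$. Moreover, for any sequence of random vectors $(Y_n)$,
\begin{equation}
\label{COMP}
\sum_{k=1}^n\|Y_k-W_k\|^2=o(n)
\quad\Longrightarrow\quad
\frac1n\sum_{k=1}^nY_kY_k^t\to\sigma^2\Lambda.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{MOM} and Markov's inequality, $\sum\dP(|V_n|>n^c|\cF_{n-1})<\infty$. The conditional
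Borel-Cantelli lemma gives $V_n=\cO(n^c)$, and the first claim follows since $|\rho|<1$.

By \eqref{SLLN}, $\sum_{k=1}^nV_k^2\sim\sigma^2n$. Let $E_n=\sum_{k=1}^n\veps_k^2$. Squaring and
summing $\veps_{k+1}=\rho\veps_k+V_{k+1}$, and applying \eqref{SLLN} to the cross term, we get
$(1-\rho^2)E_n=\sigma^2n+o(n)+o(E_n)$. Thus $E_n\sim\sigma^2n/(1-\rho^2)$. Now, for $k>p$,
\begin{equation*}
z^tW_k=\sum_{i=0}^p(b_i+\rho^ir)V_{k-i}+r\rho^{p+1}\veps_{k-p-1}.
\end{equation*}
In the square of this expression, each cross term is some $V_j$ times an earlier value of $V$ or
$\veps$, so its sum over $k\leq n$ is $o(n)$ by \eqref{SLLN}. Hence
$n^{-1}\sum_{k=1}^n(z^tW_k)^2\to\sigma^2z^t\Lambda z$ by \eqref{QUAD}. This proves \eqref{COMP} for
$Y_k=W_k$, and the Cauchy-Schwarz inequality gives the general case.
\end{proof}

For $n\geq 1$, put
\begin{equation*}
e_n=\wh\vartheta_n-\vartheta,\qquad \pi_n=-e_n^t\Phi_n,\qquad
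f_n=\Phi_n^tS_n^{-1}\Phi_n,\qquad s_n=\operatorname{tr}S_n.
\end{equation*}
Then \eqref{REG} and \eqref{LS} become
\begin{equation}
\label{LOOP}
X_{n+1}=x_{n+1}+\pi_n+V_{n+1},
\qquad
e_{n+1}=e_n+S_n^{-1}\Phi_n(\pi_n+V_{n+1}).
\end{equation}
The determinant formula for a rank-one update shows that $0\leq f_n<1$ and
\begin{equation}
\label{DET}
\frac1{1-f_n}=\frac{\det S_n}{\det S_{n-1}}=1+\Phi_n^tS_{n-1}^{-1}\Phi_n.
\end{equation}

\begin{lem}
\label{L-LS}
With $Q_n=e_n^tS_{n-1}e_n$, we have
\begin{equation}
\label{ENERGY}
Q_{n+1}+\sum_{k=1}^n(1-f_k)\pi_k^2+\sum_{k=1}^nf_k=\cO(\log s_n).
\end{equation}
\end{lem}

\begin{proof}
Since $f_k\leq-\log(1-f_k)$, \eqref{DET} gives $\sum_{k=1}^nf_k\leq\log\det S_n\leq(p+2)\log s_n$.
Expanding $Q_{k+1}$ with \eqref{LOOP} yields
\begin{equation*}
Q_{k+1}-Q_k+(1-f_k)\pi_k^2=f_kV_{k+1}^2-2(1-f_k)\pi_kV_{k+1}.
\end{equation*}
Sum over $1\leq k\leq n$ and apply \eqref{SLLN}. The first term on the right contributes
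$\cO(1+\sum f_k)$. The second contributes $\cO(1)+o(\sum(1-f_k)\pi_k^2)$, and the $o$ term is
absorbed on the left.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-AS}]
The vector $\Phi_k-W_k$ is a fixed linear function of the differences $X_{k-i}-V_{k-i}$,
$0\leq i\leq p$. By \eqref{LOOP}, there is therefore a constant $C$ such that, for $k\geq p+2$,
\begin{equation}
\label{DIFF}
\|\Phi_k-W_k\|^2\leq C\sum_{i=0}^p\bigl(x_{k-i}^2+\pi_{k-i-1}^2\bigr).
\end{equation}
Let $R_n=n+\sum_{k=1}^{n-1}\pi_k^2$. From \eqref{CT}, \eqref{DIFF} and Lemma \ref{L-NOISE}, we get
$s_n=\cO(R_n)$.

\smallskip
\noindent\emph{Step 1: polynomial growth.}
The positive definite matrices $S_n^{-1}$ decrease, so they converge. As $\|\Phi_n\|^2\leq s_n$ and
$R_n\to\infty$, \eqref{DET} gives
\begin{equation}
\label{GUOCHEN}
\frac1{1-f_n}=1+f_n+\Phi_n^t\bigl(S_{n-1}^{-1}-S_n^{-1}\bigr)\Phi_n=o(R_n).
\end{equation}
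In other words, $1/R_k=o(1-f_k)$. Hence, by \eqref{ENERGY} and $R_k\geq k$,
\begin{equation*}
\log R_{n+1}=\sum_{k=1}^n\log\Bigl(1+\frac{1+\pi_k^2}{R_k}\Bigr)
\leq\sum_{k=1}^n\frac1k+\sum_{k=1}^n\frac{\pi_k^2}{R_k}
=\cO(\log n)+o(\log R_n).
\end{equation*}
Thus $\log R_n=\cO(\log n)$, and the right-hand side of \eqref{ENERGY} is $\cO(\log n)$.

\smallskip
\noindent\emph{Step 2: consistency.}
Call $k$ good if $k\geq p+2$ and $f_{k-1},\dots,f_{k-p-1}$ are all at most $1/2$. Set $Y_k=\Phi_k$ if
$k$ is good and $Y_k=0$ otherwise. Since $\sum_{j=1}^nf_j=\cO(\log n)$, only $\cO(\log n)$ indices
$k\leq n$ are not good, and for these $\|Y_k-W_k\|^2=\|W_k\|^2=\cO(n^{2c})$. When $k$ is good, each
$\pi_j^2$ appearing in \eqref{DIFF} is at most $2(1-f_j)\pi_j^2$. Therefore, by \eqref{CT} and
\eqref{ENERGY},
\begin{equation*}
\sum_{k=1}^n\|Y_k-W_k\|^2=\cO(n^{2c}\log n)+o(n)+\cO(\log n)=o(n).
\end{equation*}
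Now $S_n\geq\sum_{k=1}^nY_kY_k^t$ and $\Lambda$ is positive definite, so \eqref{COMP} gives
$\liminf\lambda_{\min}(S_n)/n>0$. Consequently,
\begin{equation*}
\|e_{n+1}\|^2\leq\frac{Q_{n+1}}{\lambda_{\min}(S_n)}=\cO\Bigl(\frac{\log n}{n}\Bigr).
\end{equation*}

\smallskip
\noindent\emph{Step 3: stability.}
Since $\pi_k^2\leq\|e_k\|^2\|\Phi_k\|^2$ with $e_k\to0$, and $s_n=\cO(R_n)$, we have $R_n-n=o(R_n)$.
This means that $\sum_{k=1}^n\pi_k^2=o(n)$. By \eqref{CT} and \eqref{DIFF}, we may now apply
\eqref{COMP} to the whole sequence $(\Phi_k)$, and $S_n/n\to\sigma^2\Lambda$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix B}
\begin{center}{\small PROOFS FOR THE ASYMPTOTIC NORMALITY}\end{center}
\setcounter{section}{2}\setcounter{equation}{0}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\medskip

We use the martingale central limit theorem \cite[Corollary 2.1.10]{Duflo} in its Lyapunov form.
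Let $(M_n)$ be a square-integrable vector martingale such that $\langle M\rangle_n/n$ tends to a
deterministic matrix $\Gamma$ and $\sum_{k\leq n}\dE[\|M_k-M_{k-1}\|^a|\cF_{k-1}]=o(n^{a/2})$ for some
$a>2$. Then $M_n/\sqrt n$ converges in distribution to $\cN(0,\Gamma)$.

\begin{proof}[Proof of Theorem \ref{T-CLT}]
By \eqref{LOOP}, $S_ke_{k+1}=S_{k-1}e_k+\Phi_kV_{k+1}$. Summing gives the normal equations
\begin{equation}
\label{NORMAL}
S_{n-1}e_n=S_0e_1+M_n
\qquad\text{where}\qquad
M_n=\sum_{k=1}^{n-1}\Phi_kV_{k+1}.
\end{equation}
Since $s_n/n$ converges, $\max_{k\leq n}\|\Phi_k\|^2=o(n)$ and so
$\sum_{k=1}^n\|\Phi_k\|^a=o(n^{a/2})$. With \eqref{MOM}, this is Lyapunov's condition. Also,
$\langle M\rangle_n/n\to\sigma^4\Lambda$ by Theorem \ref{T-AS}. Square integrability is ensured by
dropping the terms with $\|\Phi_k\|^2>k$, which are almost surely finite in number. Hence
$M_n/\sqrt n\liml\cN(0,\sigma^4\Lambda)$, and we conclude by \eqref{NORMAL} and Slutsky's lemma.
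\end{proof}

\begin{proof}[Proof of Corollary \ref{C-CLT}]
Put $\delta_0=0$, $\delta_i=\wh\theta_{n,i}-\theta_i$ for $1\leq i\leq p$, and $\delta_{p+1}=\kappa_n$.
Subtracting \eqref{PARA} from \eqref{PARAN} shows that the coordinates \eqref{COORD} of $e_n$ are
$b_{n,i}=\delta_{i+1}-\wh\rho_n\delta_i$ and $r_n=\wh\rho_n-\rho$. By telescoping,
\begin{equation*}
\delta_{k+1}=\sum_{i=0}^k\wh\rho_n^{\,k-i}b_{n,i},\qquad 0\leq k\leq p.
\end{equation*}
Let $z$ have distribution $\cN(0,\Lambda^{-1})$. With the notation \eqref{COORD} and \eqref{NABLA},
Theorem \ref{T-CLT} and Slutsky's lemma give
\begin{equation}
\label{JOINT}
\sqrt n\,\bigl(\wh\theta_n-\theta,\ \kappa_n,\ \wh\rho_n-\rho\bigr)\liml(y_0,\dots,y_{p-1},y_p,r).
\end{equation}
This proves the first claim. The density of $z$ is proportional to $\exp(-z^t\Lambda z/2)$. By
\eqref{QUAD}, the variables $b_i+\rho^ir$ are thus independent and standard Gaussian, and they are
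independent of $r$, which has variance $1/S$. So \eqref{CLTKAPPA} holds with $Z=r$ and
\begin{equation*}
Z'=\sum_{i=0}^p\rho^{p-i}(b_i+\rho^ir)=y_p+(p+1)\rho^pr.\qedhere
\end{equation*}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix C}
\begin{center}{\small PROOFS FOR THE DURBIN-WATSON STATISTIC}\end{center}
\setcounter{section}{3}\setcounter{equation}{0}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\medskip

\begin{proof}[Proof of Lemma \ref{L-KEY}]
For $1\leq k\leq n-1$, relations \eqref{PARAN}, \eqref{RES} and \eqref{REG} give
\begin{equation*}
\wh\veps_{k+1}-\wh\rho_n\wh\veps_k-\kappa_nX_{k-p}
=X_{k+1}-U_k-\wh\vartheta_n^{\,t}\Phi_k=V_{k+1}-\Phi_k^te_n.
\end{equation*}
Multiply by $\wh\veps_k=\wh\alpha_n^{\,t}\Phi_k$ and sum over $k$. By \eqref{NORMAL}, the right-hand
side becomes $\wh\alpha_n^{\,t}S_0(e_n-e_1)$, which is bounded. Adding the bounded terms with $k=0$,
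we obtain
\begin{equation}
\label{ORTH}
\sum_{k=0}^{n-1}\wh\veps_k\wh\veps_{k+1}=\wh\rho_nJ_n+\kappa_nL_n+\cO(1),
\end{equation}
where $J_n=\sum_{k=0}^{n-1}\wh\veps_k^{\,2}$ and $L_n=\sum_{k=0}^{n-1}\wh\veps_kX_{k-p}$. Up to
bounded terms, $J_n$ is $\wh\alpha_n^{\,t}S_{n-1}\wh\alpha_n$ and $L_n$ is the entry of index $p+1$ of
$\wh\alpha_n^{\,t}S_{n-1}$. Since $\wh\alpha_n\to\alpha$, Theorem \ref{T-AS} and \eqref{POL} yield
\begin{equation*}
\frac{J_n}{n}\to\frac{\sigma^2}{1-\rho^2}
\qquad\text{and}\qquad
\frac{L_n}{n}\to\sigma^2\rho^p.
\end{equation*}
Dividing \eqref{ORTH} by $J_n$ proves \eqref{KEY} with $\lambda_n=L_n/J_n$. In particular,
$\ov\rho_n$ is bounded. Next, expanding the numerator of $\wh D_n$ gives
\begin{equation*}
\wh D_n-2(1-\ov\rho_n)=\frac{(2\ov\rho_n-1)\,\wh\veps_n^{\,2}-X_0^2}{J_n+\wh\veps_n^{\,2}}.
\end{equation*}
This implies \eqref{KEYD}, because
$(\wh\veps_n-\veps_n)^2\leq\|\wh\theta_n-\theta\|^2s_n=\cO(\log n)$.
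\end{proof}

\begin{proof}[Proof of Theorem \ref{T-ASDW}]
Combine Lemma \ref{L-KEY} with Corollary \ref{C-AS} and the bound $\veps_n^2=\cO(n^{2c})$ of Lemma
\ref{L-NOISE}. We have $c<1/2$, and we may take $c=1/4$ when $a>4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-CLTDW}]
By \eqref{KEY}, \eqref{JOINT} and Slutsky's lemma, $\sqrt n\,(\ov\rho_n-\rho)$ converges in
distribution to
\begin{equation}
\label{LIMIT}
r+\rho^p(1-\rho^2)y_p=\Bigl(1-(p+1)\rho^{2p}(1-\rho^2)\Bigr)Z+\rho^p(1-\rho^2)Z'.
\end{equation}
This variable is centered Gaussian with variance \eqref{TAU}. The sequence $(\veps_n)$ is bounded in
probability, since $\dE[(\veps_n-\rho^n\veps_0)^2]\leq\sigma^2/(1-\rho^2)$. Hence $\sqrt n$ times the
remainder in \eqref{KEYD} tends to zero in probability, which gives the limit law of $\wh D_n$.

It remains to check \eqref{TAUGAMMA}. Let $w=(1-\rho^2)\nabla^t\beta$. By \eqref{NABLA},
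\begin{equation*}
w^tz=(1-\rho^2)\sum_{k=0}^{p-1}\rho^ky_k=\sum_{i=0}^p(\rho^i-\rho^{2p-i})b_i
=\sum_{i=0}^p\rho^ib_i-\rho^py_p.
\end{equation*}
In view of \eqref{POL}, the variable \eqref{LIMIT} equals $(1-\rho^2)(\Lambda\alpha-w)^tz$, so that
\begin{equation*}
\tau^2=(1-\rho^2)^2(\Lambda\alpha-w)^t\Lambda^{-1}(\Lambda\alpha-w).
\end{equation*}
As $w^t\alpha=0$, this value does not change when $\Lambda\alpha-w$ is replaced by
$\Lambda\alpha+w=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-TEST}]
The right-hand side of \eqref{TAU} is continuous and positive for $0<|\rho|<1$, so
$\wh\tau_n^{\,2}\to\tau^2>0$ by Theorem \ref{T-ASDW}. Under $\cH_0$, the claim follows from Theorem
\ref{T-CLTDW} and Slutsky's lemma. Under $\cH_1$, it follows from
$\wh D_n-D_0\to2(\rho_0-\rho)\neq0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPV} B. Bercu, B. Portier and V. Vazquez. On the asymptotic behavior of the Durbin-Watson
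statistic for ARX processes in adaptive tracking. Internat. J. Adapt. Control Signal Process.,
Vol. 28, 2014. Statement numbers refer to arXiv:1204.4677.

\bibitem{BPV2} B. Bercu, B. Portier and V. Vazquez. A Durbin-Watson serial correlation test for ARX
processes via excited adaptive tracking. arXiv:1407.3940, 2014.

\bibitem{BP} B. Bercu and F. Pro\"ia. A sharp analysis on the asymptotic behavior of the Durbin-Watson
statistic for the first-order autoregressive process. ESAIM Probab. Stat., Vol. 17, pp. 500-530, 2013.

\bibitem{BV} B. Bercu and V. Vazquez. A new concept of strong controllability via the Schur complement
for ARX models in adaptive tracking. Automatica, Vol. 46, pp. 1799-1805, 2010.

\bibitem{Duflo} M. Duflo. Random Iterative Models. Springer, Berlin, 1997.

\bibitem{Durbin60} J. Durbin. Estimation of parameters in time-series regression models.
J. Roy. Statist. Soc. Ser. B, Vol. 22, pp. 139-153, 1960.

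\bibitem{Durbin70} J. Durbin. Testing for serial correlation in least-squares regression when some of
the regressors are lagged dependent variables. Econometrica, Vol. 38, pp. 410-421, 1970.

\bibitem{DW} J. Durbin and G. S. Watson. Testing for serial correlation in least squares regression I.
Biometrika, Vol. 37, pp. 409-428, 1950.

\bibitem{GC} L. Guo and H. F. Chen. The \AA str\"om-Wittenmark self-tuning regulator revisited and
ELS-based adaptive trackers. IEEE Trans. Automat. Control, Vol. 36, pp. 802-812, 1991.

\bibitem{HH} P. Hall and C. C. Heyde. Martingale Limit Theory and Its Application. Academic Press,
New York, 1980.

\bibitem{LW82} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with
applications to identification and control of dynamic systems. Ann. Statist., Vol. 10, pp. 154-166, 1982.

\bibitem{LW86} T. L. Lai and C. Z. Wei. Extended least squares and their applications to adaptive
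control and prediction in linear systems. IEEE Trans. Automat. Control, Vol. 31, pp. 898-906, 1986.

\bibitem{Liu} Z. Liu. Control and identification in least-squares self-tuning regulation with unknown
input gain. arXiv:2609.11831, 2026.

\bibitem{Sargan} J. D. Sargan. Some tests of dynamic specification for a single equation.
Econometrica, Vol. 48, pp. 879-897, 1980.

\end{thebibliography}

\end{document}
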